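# Weight Decay Reduces the Sample Complexity of DP-Adam on Large Normalized Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Decoupled weight decay has been reported to improve differentially private training, but in existing private convergence bounds it only adds error. We prove that it can change the exponent of the privacy–utility tradeoff.

We study smooth nonconvex losses that depend on $d$ normalized weights through a few delocalized features, and that decrease when the features are scaled up. Training starts in the feature subspace and seeks an $\alpha$-stationary point. We assume that $d$ exceeds a large power of $1/\alpha$ and that privacy noise dominates a typical gradient coordinate.

If the loss is also homogeneous, then under the standard noise calibration the sample complexity of DP-AdamW with total weight decay at most $\Lambda$ is
$$\tilde\Theta\left(\frac{\sqrt d}{\epsilon}\left(\frac1\alpha+\frac1{\alpha^2\sqrt{1+\Lambda}}\right)\right).$$
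The lower bound allows any clipping norm and any preset, polynomially bounded learning rates. Weight decay therefore improves $\alpha^{-2}$ to $\alpha^{-1}$, and no optimizer using the same noisy gradients can do better. The same law holds with DP bias correction and for DP-SGD with momentum. Without homogeneity, we prove a smaller polynomial saving.

## 1. Introduction

Chooi, Cong, Li and Sun (2025) study DP-AdamW, which feeds clipped and noised gradients to AdamW, and its bias-corrected variant DP-AdamW-BC. They report gains over DP-Adam and DP-SGD, and they conjecture that the gains are larger for large models. Their theory does not account for any gain: the privacy guarantee is that of DP-SGD, and weight decay enters their convergence bounds through extra error terms.

This leaves a basic question. Can weight decay reduce the amount of private data needed for training, by more than tuning the learning rate and clipping norm can?

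We show that it can, and we determine the saving up to logarithms for a class of normalized models. The loss of a normalized model depends only on the direction of its weights, so its gradient cannot remove the norm that privacy noise adds. As the norm grows, the direction turns more slowly. A larger learning rate does not help, because it also adds more noise.

With $n$ examples and no weight decay, a private run can therefore follow gradient flow only for time $\tilde O(n\epsilon/\sqrt d)$. Weight decay removes the added norm without touching the data. For homogeneous losses, it extends the available time to about $(n\epsilon/\sqrt d)^2$.

Under the assumptions of Section 3, including homogeneity, we obtain the following worst-case sample complexities.

| Method | Examples needed for gradient norm $\alpha$ |
|---|---|
| DP-SGD, DP-Adam, DP-AdamBC | $\tilde\Theta(\sqrt d/(\epsilon\alpha^2))$ |
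| The same methods with decoupled weight decay | $\tilde\Theta(\sqrt d/(\epsilon\alpha))$ |
| Any optimizer using the same noisy gradients | $\tilde\Omega(\sqrt d/(\epsilon\alpha))$ |

Section 2 reviews earlier work. Section 3 gives the algorithms and the upper bound, and Section 4 gives the lower bounds. Sections 5 and 6 discuss the results and conclude. All proofs are in the appendices.

## 2. Motivation and Related Work

Abadi et al. (2016) gave the privacy analysis of DP-SGD that later optimizers inherit by post-processing. For smooth nonconvex losses, noisy gradient methods and their adaptive variants reach gradient norm $\tilde O((\sqrt d/n\epsilon)^{1/2})$ (Wang et al., 2017; Zhou et al., 2020). Arora et al. (2023) improved the exponent to $2/3$ by privatizing gradient differences. We obtain exponent $1$ with unmodified DP-AdamW, on a narrower class.

Low-dimensional structure gives dimension-independent rates for unnormalized models (Song et al., 2021; X. Li et al., 2022). Those results do not apply here, because normalization makes noise in every direction affect the loss.

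Tang et al. (2023) observed that privacy noise dominates Adam's second moment, and they proposed subtracting it. We work in this noise-dominated regime. Compagnoni et al. (2026) compare private adaptive methods with DP-SGD through differential equation approximations. Menart and Nikolov (2025) prove lower bounds for convex optimization with private oracles. We know of no earlier sample complexity separation between private training with and without weight decay.

Several of our ingredients come from other work:

- Weight decay controls the effective learning rate of normalized networks (van Laarhoven, 2017), and without it the weight norm grows (S. Arora et al., 2019).
- Weight decay can be traded for an exponentially growing learning rate (Li and Arora, 2020). We use this change of variables.
- High-dimensional SGD can be tracked through a few summary statistics (Ben Arous et al., 2022).
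- The noisy power method repeatedly damps noise outside the leading subspace (Hardt and Price, 2014).

## 3. DP-AdamW on Normalized Models: Algorithm and Theoretical Guarantees

### 3.1 The Algorithm

At step $t\le T$, each of $n$ examples joins the batch independently with probability $B/n$, where $B\ge1$. Gradients are clipped to norm $C$, summed, perturbed by $\mathcal N(0,\sigma^2C^2I)$, and divided by $B$. Call the result $\tilde g_t$. With $\Phi=(\sigma C/B)^2$, write
$$y_t=\tilde g_t/\sqrt\Phi=h_t+\xi_t,\qquad \xi_t\sim\mathcal N(0,I_d).$$

Let $\hat m_t$ and $\hat v_t$ be Adam's averages of $y_t$ and $y_t^2$. For $\beta=\beta_1$ and $\beta=\beta_2$ respectively, both in $[0,1)$, these put weight $(1-\beta)\beta^k/(1-\beta^t)$ on step $t-k$. The update is
$$\theta_t=(1-\eta_t\lambda)\theta_{t-1}-\eta_tu_t,\qquad u_t=\hat m_t\,\varphi(\hat v_t),\tag{1}$$
with $\varphi$ applied coordinatewise.

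| Optimizer | $\varphi(v)$ |
|---|---|
| DP-AdamW | $(v+\epsilon_0/\Phi)^{-1/2}$ |
| DP-AdamW-BC | $\max(v-1,\gamma/\Phi)^{-1/2}$ |
| DP-SGD with momentum, learning rate rescaled | $1$ |

Setting $\lambda=0$ gives DP-Adam, DP-AdamBC and ordinary DP-SGD with momentum. The **total weight decay** of a run is
$$\Lambda=\lambda\sum_{t\le T}\eta_t.$$
A schedule is **admissible** if it is chosen before training, possibly at random, and satisfies $0\le\eta_t\le d^{10}$ and $0\le\eta_t\lambda\le1/2$.

### 3.2 Privacy Guarantees

All these optimizers post-process the noisy gradients, so they inherit the guarantee of DP-SGD (Chooi et al., 2025, Theorem 3.1). By Theorem 1 of Abadi et al. (2016), there are constants $c',c''$ such that, for $\epsilon<c'(B/n)^2T$, the run is $(\epsilon,\delta)$-DP whenever
$$\sigma\ge c''(B/n)\sqrt{T\log(1/\delta)}/\epsilon.$$

Define $b=B/\sigma$ and the **effective sample size** $N=b\sqrt T$. The calibration above becomes
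$$N\le\frac{n\epsilon}{c''\sqrt{\log(1/\delta)}}.\tag{2}$$
We state our results in terms of $N$. Statements about $n$ refer to (2), and tildes hide logarithms of $d$, $1/\alpha$ and $1/\delta$.

### 3.3 Convergence Guarantees

We treat $\beta_1$, $\beta_2$, the positive ratios $\epsilon_0/\Phi$ and $\gamma/\Phi$, and two parameters $\nu,\mu\in(0,1/2]$ as fixed. The constants $c,K,K_0$ depend only on these, and $c,K$ may change between occurrences. A parameter $P$ bounds the complexity of the task.

**Assumption 3.1 (Normalized model with few features).** Example $i$ has loss
$$F_i(\theta)=f_i(x(\theta)),\qquad x(\theta)=U^\top\theta/\|\theta\|.$$
The matrix $U\in\mathbb R^{d\times r}$ has $r\le P$ orthonormal columns, and its rows have norm at most $P/\sqrt d$. Each $f_i$ is $C^2$, with gradient norm and Hessian operator norm at most $1$ on the unit ball. The initial point $\theta_0$ is a unit vector in the range of $U$.

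Write $F$ and $f$ for the averages of the $F_i$ and $f_i$. Set $x_t=x(\theta_t)$ and
$$\Omega=\{x:\|x\|\le1,\ f(x)\le f(x_0)+\nu\}.$$

**Assumption 3.2 (Active normalization).** We have $\langle\nabla f(x),x\rangle\le-\nu$ on $\Omega$.

**Assumption 3.3 (Large model, dominant noise).** For a sufficiently large $K_0$,
$$\alpha\le1/K_0,\qquad \max(\alpha^{-2}+3,\log d)\le P\le d^{1/K_0},\qquad d^{-4}\le b\le d^{1/2-\mu}.$$

The last assumption is used only where stated.

**Assumption 3.4 (Homogeneity).** On a neighborhood of $\Omega$, the function $f$ agrees with a positively homogeneous function.

We call $\theta$ **$\alpha$-stationary** if $x(\theta)\in\Omega$ and $\|\theta\|\,\|\nabla F(\theta)\|\le\alpha$.

*Remark.* The factor $\|\theta\|$ makes this criterion invariant to rescaling. The condition $x(\theta)\in\Omega$ excludes points whose gradient is small only because noise has destroyed the model. The optimizer is not told $U$.

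Assumption 3.2 says that enlarging the features would lower the loss, as for an underconfident classifier. Assumption 3.4 covers the quadratic objective of principal component analysis, higher-moment objectives, and correlation losses of smooth homogeneous networks. A vector of norm $b$ has typical coordinate $b/\sqrt d$, so the upper bound on $b$ says that noise dominates a typical coordinate.

**Theorem 3.5.** *Let Assumptions 3.1–3.3 hold and let $1\le D\le\alpha^{-c}$. If Assumption 3.4 also holds, allow any $1\le D\le\alpha^{-2}/\log(1/\alpha)$.*

*For each optimizer in (1), there are a constant clipping norm, a constant weight decay $\lambda$, and an admissible two-level learning rate schedule of random length such that*
$$\Lambda\le KD\log(2D),\qquad N\le\frac{K\sqrt{d\log(2D)}}{\alpha^2\sqrt D},$$
*and the last iterate is $\alpha$-stationary with probability at least $0.9$. These hyperparameters do not depend on $U$ or the $f_i$. When $D=1$, one may take $\lambda=0$.*

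*Remark.* The schedule first uses a large learning rate. The weights then carry substantial noise, but almost all of it is orthogonal to $U$ and only shrinks the features. For a homogeneous loss, this shrinkage does not change the path that their direction follows. A final phase with a small learning rate removes the noise.

The proof is in Appendix B. It uses a description of the dynamics of (1) proved in Appendix A.

## 4. Lower Bounds

In this section $n\ge2P$ is even, and $\nu$ is at most a sufficiently small absolute constant.

### 4.1 Limited Weight Decay

**Theorem 4.1.** *Under Assumption 3.3, there is an instance satisfying Assumptions 3.1, 3.2 and 3.4 with the following property. Run any optimizer in (1), with any clipping norm and any admissible schedule whose total decay is at most $\Lambda\le P^2$. If*
$$N\le\frac{c\sqrt d}{\alpha^2\sqrt{\Lambda+\log d}},$$
*then, with probability at least $1-1/d$, no iterate is $\alpha$-stationary.*

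*Remark.* Some bound on the learning rates is necessary. As in Li and Arora (2020), exponentially growing learning rates, with a correspondingly rescaled clipping norm, reproduce weight decay on a normalized model.

### 4.2 Arbitrary Optimizers

**Theorem 4.2.** *Let Assumption 3.3 hold, without its restriction on $b$. Fix $B,\sigma,C,T$. Consider any algorithm that chooses its query points and output from earlier noisy gradients and its own randomness. Suppose it returns an $\alpha$-stationary point with probability at least $1/2$ on every instance satisfying Assumptions 3.1, 3.2 and 3.4. Then $N\ge c\sqrt d/\alpha$.*

Both theorems are proved in Appendix C.

**Corollary 4.3.** *Under Assumptions 3.1–3.4, consider any optimizer in (1), tuned over clipping norms and admissible schedules of total decay at most $\Lambda$. The least $N$ for which its last iterate is $\alpha$-stationary with probability at least $0.9$ on every instance is*
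$$\tilde\Theta\left(\sqrt d\left(\frac1\alpha+\frac1{\alpha^2\sqrt{1+\Lambda}}\right)\right).$$

*Proof.* For the upper bound, use the largest $D$ in Theorem 3.5 that the decay budget allows. If there is none, use $D=1$ and $\lambda=0$. For the lower bound, combine Theorems 4.1 and 4.2. The latter suffices alone when $\Lambda>P^2$. ∎

## 5. Discussion

*First, weight decay can substitute for data.* Up to logarithms, quadrupling the total decay halves the number of examples required. For homogeneous losses this continues until $\Lambda\approx\alpha^{-2}$, where DP-AdamW is optimal among all optimizers using its gradients. This optimality does not extend to other private mechanisms, such as private subspace recovery (Singhal and Steinke, 2021).

*Second, the effect comes from excess parameters.* The obstruction is noise in the $d-r$ directions that carry no features. This supports the conjecture of Chooi et al. that large models benefit more, although our proof needs $d$ to be a very large power of $1/\alpha$.

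*Third, bias correction does not change the exponents.* With its floor fixed relative to $\Phi$, it affects only the constants in our bounds. We do not explain the reversal of its effect that Chooi et al. observe.

The mechanism also does not explain their particular accuracy gains. It requires $\Lambda\gg1$, whereas their stated QNLI grid has $\Lambda<0.02$. Our results suggest testing much larger decay on normalized layers.

## 6. Conclusion

For large normalized models with few delocalized features and active normalization, trained under dominant privacy noise, decoupled weight decay gives a polynomial saving in private data. For homogeneous losses, we determined the saving at every decay budget, up to logarithms. With enough decay, DP-AdamW matches the best possible use of its noisy gradients.

## A. Effective Dynamics: Proofs

We write $O^*(X)$ for a quantity of magnitude at most $P^KX$, where $K$ does not depend on $K_0$. By Assumption 3.3, a term $O^*(d^{-a})$ with fixed $a>0$ is smaller than any fixed power of $1/P$. The symbols $O(\cdot)$ and $\asymp$ hide only constants. Random schedules are handled by conditioning.

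### A.1 Setup

Let $\hat\theta=\theta/\|\theta\|$ and $\Pi_\theta=I-\hat\theta\hat\theta^\top$. Then $\nabla F_i(\theta)=\Pi_\theta U\nabla f_i(x)/\|\theta\|$, where $x=x(\theta)$. Define
$$\omega_i(\theta)=\frac1{\max\{C\|\theta\|,\ \|\Pi_\theta U\nabla f_i(x)\|\}}.$$
The signal in the noisy gradient is
$$h_t=Up_t-\langle p_t,x_{t-1}\rangle\hat\theta_{t-1},\qquad p_t=\frac1\sigma\sum_{i\in\text{batch}}\omega_i(\theta_{t-1})\nabla f_i(x_{t-1}).\tag{3}$$
Let $\mathcal F_t$ be the history through step $t$, and let $\bar h_t,\bar p_t$ be the conditional means given $\mathcal F_{t-1}$. Call $\theta$ **regular** if
$$\max_i\omega_i(\theta)\le6\qquad\text{and}\qquad\sum_i\omega_i(\theta)\langle\nabla f_i(x),x\rangle\le0.$$

To remove the decay from the recursion, set
$$\pi_t=\prod_{j\le t}(1-\eta_j\lambda),\qquad \vartheta_t=\theta_t/\pi_t,\qquad \zeta_t=\eta_t/\pi_t.$$
Then $\vartheta_t=\vartheta_{t-1}-\zeta_tu_t$. Also set
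$$S_t^2=1+d\sum_{j\le t}\zeta_j^2,\qquad a_t=\zeta_t/S_t.$$

In this appendix we assume $N\le P^2\sqrt d$ and $\Lambda\le P^2$. In particular $T\le d^{10}$. By Cauchy–Schwarz,
$$\Big(\sum_{j\le t}\zeta_j^2\Big)^{1/2}\le\frac{S_t}{\sqrt d},\qquad b\sum_{j\le t}\zeta_j\le P^2S_t.\tag{4}$$
Since $da_t^2=1-S_{t-1}^2/S_t^2$ and $\pi_T\ge e^{-2\Lambda}$, we also have
$$d\sum_ta_t^2\le\log S_T^2\le4\Lambda+32\log d,\qquad b\sum_ta_t\le N\sqrt{\frac{4\Lambda+32\log d}{d}}.\tag{5}$$
The last inequality is the source of the limit on training time.

**Proposition A.1.** *Let Assumptions 3.1 and 3.3 hold, fix an admissible schedule as above, and put $\iota=d^{-\mu/30}$. There is a deterministic partition of the steps into $O^*(1/\iota)$ windows $W_l=(t_l,t_{l+1}]$. It may be required to include any $O^*(1)$ given endpoints. There are also deterministic $\rho_l\in(0,1]$ and $q_j\ge0$ satisfying*
$$\sum_{j\in W_l}q_j\asymp\frac{b\sum_{j\in W_l}\zeta_j}{S_{t_{l+1}}}\le b\sum_{j\in W_l}a_j\le2\iota,\qquad 1-\rho_l\le Kd\Big(\sum_{j\in W_l}a_j^2+\max_ja_j^2\Big).\tag{6}$$

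*Write $X_l=x_{t_l}$. With probability at least $1-1/d$, the following hold at every $t$ for which $\theta_0,\dots,\theta_{t-1}$ are regular.*

1. *$\|\theta_t\|\asymp\pi_tS_t$.*
2. *If $t_l\le t<t_{l+1}$, then $x_t=X_l+O(\iota)$.*
3. *If $t=t_{l+1}$, then, with $\tau_{l,i}=\sum_{j\in W_l}q_j\omega_i(\theta_{j-1})$,*
$$X_{l+1}=\rho_lX_l-(I-X_lX_l^\top)\frac1n\sum_i\tau_{l,i}\nabla f_i(X_l)+O(\iota^2).\tag{7}$$

### A.2 Proof of Proposition A.1

In Steps 1–5, the index $i$ denotes a coordinate.

**Concentration and truncation.** Let $M=\lceil K\log d\rceil$. Suppose $Z_j$ is adapted and $\mathbb E[Z_j\mid\mathcal F_{j-M}]=0$. Split the indices into $M$ residue classes. Burkholder's inequality in $L^q$, with $q=\lceil100\log d\rceil$, and Markov's inequality give
$$\sum_jZ_j=O^*\Big(\big(\textstyle\sum_j\|Z_j\|_{L^q}^2\big)^{1/2}\Big)\tag{8}$$
outside probability $d^{-100}$. The same bound holds for sums of conditionally independent centered variables.

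We use (8) for fewer than $d^{30}$ sums, and work on the event that all these bounds hold. We also require that every noise coordinate is $O^*(1)$ and every batch has size $O^*(B)$. The total failure probability is below $1/d$.

Truncate both averages in (1) to the last $M$ steps, and call the resulting coordinatewise map $\psi_t$. As long as the coordinates of $y$ are at most $d$, this changes each coordinate of $u_t$ by at most $d^{-100}$. By (4), that error is negligible in every sum below, so we omit it. Negative time indices on iterates and histories are read as $0$.

**Step 1: Response to pure noise.** Let $u_t^0=\psi_t(\xi)$. Let $J_{t,k}\in\mathbb R^d$ be the coordinatewise derivative of $\psi_t$ with respect to $y_{t-k}$, evaluated at $\xi$. These vectors have i.i.d. coordinates with $L^q$ norms $O^*(1)$, and they are independent of $\mathcal F_{t-M}$.

In one coordinate,
$$u_t^0=\varphi_t\sum_{k<M}w_{t,k}\xi_{t-k}.$$
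Here $\varphi_t$ is positive and bounded, and depends only on the magnitudes of the noise. The weights satisfy $0\le w_{t,k}\le\beta_1^k$ and $w_{t,0}\ge1-\beta_1$. Sign symmetry gives
$$\mathbb Eu_t^0=0,\qquad 0\le\mathbb E[u_t^0u_j^0]\le K\beta_1^{|t-j|},\qquad \mathbb E[(u_t^0)^2]\ge c.$$
The last bound holds because, with constant probability, $|\xi_t|\ge1$ and the second-moment average is at most $10$.

Gaussian integration by parts and sign symmetry also give
$$\bar J_{t,k}:=\mathbb E[J_{t,k}\mid\mathcal F_{t-k-1}]=w_{t,k}\,\mathbb E[\xi_{t-k}^2\varphi_t\mid\mathcal F_{t-k-1}]\in[0,K\beta_1^k].\tag{9}$$
Let $G_{t,k}$ be the common mean of the coordinates of $J_{t,k}$. Then $G_{t,0}\ge c$ and $\sum_kG_{t,k}\le K$.

Define
$$R_t^2=1+d\,\mathbb E\Big(\sum_{j\le t}\zeta_ju^0_{j,1}\Big)^2.$$
The covariance bounds show that $R_t$ is nondecreasing, that $R_t\asymp S_t$, and that
$$R_t^2-R_s^2\le Kd\Big(\sum_{s<j\le t}\zeta_j^2+\max_{j\le s}\zeta_j^2\Big).\tag{10}$$

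Let $T_1$ be the first time at which $\theta_t$ is not regular or one of the following bounds fails:
$$R_t/2\le\|\vartheta_t\|\le2R_t,\qquad\|\vartheta_t\|_\infty\le d^{-1/2+\mu/10}R_t.\tag{11}$$
Fix $t\le\min(T,T_1)$. In applications of (8), a term involving $\theta_j$ is multiplied by $\mathbf 1\{j<T_1\}$. We will show that (11) holds at $t$, so only irregularity can cause stopping.

**Step 2: Linearization.** For $j\le t$, equations (3) and (11) give
$$\|h_j\|=O^*(b),\qquad\|h_j\|_\infty=O^*(bd^{-1/2+\mu/10})=O^*(d^{-0.9\mu}).$$
Writing $\circ$ for the coordinatewise product, expand
$$e_j:=u_j-u_j^0=\sum_{k<M}J_{j,k}\circ h_{j-k}+\mathrm{rem}_j.\tag{12}$$

The function $\varphi$ is Lipschitz. Its second derivative is bounded except at one point, the kink of bias correction. Let $I_{j,i}$ indicate that the pure-noise second-moment average is within $d^{-0.8\mu}$ of this kink. Conditioning on all noise except $\xi_{j,i}$ shows that $\mathbb EI_{j,i}\le Kd^{-0.4\mu}$.

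Use Taylor's theorem when $I_{j,i}=0$ and the Lipschitz bound otherwise. This gives
$$|\mathrm{rem}_{j,i}|=O^*(bd^{-1/2+\mu/10})\,(d^{-0.8\mu}+I_{j,i}).$$
Apply (8) to the centered indicators, once across coordinates and once across time. With (4), we obtain
$$\|\mathrm{rem}_j\|=O^*(bd^{-\mu/10}),\qquad\sum_{j\le t}\zeta_j|\mathrm{rem}_{j,i}|=O^*(R_t/\sqrt d).\tag{13}$$
In particular, $\|e_j\|=O^*(b)$ and $\|u_j\|=O^*(\sqrt d)$.

**Step 3: Averaging across coordinates.** Let each of $v,v'$ be a column of $U$ or the vector $\hat\theta_{j-M}$. Conditionally on $\mathcal F_{j-M}$, inequality (8) gives
$$\langle v,J_{j,k}\circ v'\rangle=G_{j,k}\langle v,v'\rangle+O^*(d^{-1/2+\mu/10}).$$

Put $A_j=\sqrt d\sum_{j-M<m<j}a_m$. Each of $\hat\theta_{j-M},\dots,\hat\theta_{j-1}$ is within $O^*(A_j)$ of $\hat\theta_{j-M}$. We may therefore make this replacement in (3), and in the test vector $\hat\theta_{j-1}$, at cost $O^*(bA_j)$. By (5), the total cost is bounded using
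$$b\sum_{j\le t}\zeta_jA_j\le S_t\,b\sqrt d\,M\sum_ja_j^2=O^*(d^{-\mu}R_t).$$
Now use (4), (12), (13) and the orthogonality $h_{j-k}\perp\theta_{j-k-1}$. They yield
$$\sum_{j\le t}\zeta_j\Big(\Big\|U^\top e_j-\sum_kG_{j,k}U^\top h_{j-k}\Big\|+|\langle\hat\theta_{j-1},e_j\rangle|\Big)=O^*(d^{-\mu/10}R_t).\tag{14}$$

**Step 4: The weight norm.** We have
$$\|\vartheta_t\|^2=1+\sum_{j\le t}\zeta_j^2\|u_j\|^2-2\sum_{j\le t}\zeta_j\langle\vartheta_{j-1},u_j^0+e_j\rangle.$$
By (14), the terms $\langle\vartheta_{j-1},e_j\rangle$ contribute $O^*(d^{-\mu/10}R_t^2)$. In the terms with $u_j^0$, substitute
$$\vartheta_{j-1}=\vartheta_{j-M}-\sum_{j-M<m<j}\zeta_mu_m.$$
By (4) and (8), the terms containing $\vartheta_{j-M}$ sum to $O^*(R_t^2/\sqrt d)$.

Concentration across coordinates and $\|e_m\|=O^*(b)$ give
$$\langle u_m,u_j^0\rangle=d\,\mathbb E[u^0_{m,1}u^0_{j,1}]+O^*(d^{1-\mu}),$$
and similarly for $\|u_j\|^2$. Covariances vanish at lags of at least $M$, so these main terms and the initial $1$ add up to $R_t^2$. Hence
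$$\|\vartheta_t\|=\big(1+O^*(d^{-\mu/10})\big)R_t=(1+O(\iota^2))R_t.\tag{15}$$
This proves the first bound in (11).

**Step 5: No coordinate becomes large.** Given $\mathcal F_{j-k-1}$, the batch at step $j-k$ is independent of $J_{j,k}$. Thus (8), (12) and (13) imply, for all $s\le t$,
$$\vartheta_{t,i}-\vartheta_{s,i}=-\sum_{s<j\le t}\zeta_j\sum_k\bar J_{j,k,i}\,\bar h_{j-k,i}+O^*(R_t/\sqrt d).$$
By (3) and regularity, $\bar h_{m,i}$ is the sum of $(U\bar p_m)_i=O^*(b/\sqrt d)$ and a nonnegative multiple of $\vartheta_{m-1,i}$. By (4), the first part contributes $O^*(R_t/\sqrt d)$.

Suppose $\vartheta_{t,i}>0$. Let $s$ be the last earlier time at which this coordinate is nonpositive, or $s=0$ if there is none. By (9), the second part contributes nonpositively whenever $j>s+M$. The remaining $M$ steps contribute $O^*(R_t/\sqrt d)$.

Since $\|\theta_0\|_\infty\le P/\sqrt d$, we conclude that $\vartheta_{t,i}=O^*(R_t/\sqrt d)$. Negative coordinates are handled in the same way. This proves the second bound in (11). Part 1 now follows from (15).

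**Step 6: The features.** By (4) and (8),
$$\sum_{s<j\le t}\zeta_jU^\top u_j^0=O^*(R_t/\sqrt d).$$
In the sum $\sum_{s<j\le t}\zeta_j\sum_kG_{j,k}U^\top h_{j-k}$, replacing $h$ by $\bar h$ costs $O^*(bR_t/\sqrt d)$, again by (8). Dropping the terms with $j-k\le s$ costs the same. Combining this with (14) and (15),
$$x_t=\frac{R_s}{R_t}x_s-\sum_{s<j\le t}q_j\frac{U^\top\bar h_j}{b}+O(\iota^2),\qquad q_j=\frac b{R_t}\sum_{j\le m\le t}\zeta_mG_{m,m-j}.\tag{16}$$

A window starting at $s$ ends at the first $t$ for which $b\sum_{s<j\le t}a_j\ge\iota$, or $R_t\ge(1+\iota)R_s$, or a required endpoint is reached. By (5), there are $O^*(1/\iota)$ windows.

Put $\rho_l=R_{t_l}/R_{t_{l+1}}$. The bounds (6) follow from (10), the bounds on $G$, and $ba_j\le d^{-\mu}\le\iota$. Since $\|\bar h_j\|\le6b$, equation (16) gives Part 2. Finally,
$$\frac{U^\top\bar h_j}{b}=(I-x_{j-1}x_{j-1}^\top)\frac1n\sum_i\omega_i(\theta_{j-1})\nabla f_i(x_{j-1}).$$
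Replacing $x_{j-1}$ by $X_l$, with the weights $\omega_i$ unchanged, alters (16) by $O(\iota^2)$. This proves (7). ∎

## B. Convergence Guarantees: Proof of Theorem 3.5

**The schedule.** Choose large constants $K_1,K_2,K_3$ in that order, and then a small constant $c_1$. Put
$$L=K_1\log(2D),\qquad\Theta_{\rm cold}=c_1\alpha^2,\qquad\Theta_{\rm hot}=D\Theta_{\rm cold},\qquad\lambda=b\Theta_{\rm hot}.$$
A phase of level $\Theta$ and length $s$ consists of $\lceil sd/(b^2\Theta)\rceil$ steps with $\eta=b\Theta/d$.

Let $m_*=\lceil K_3/\alpha^2\rceil$, and draw $m$ uniformly from $\{0,\dots,m_*-1\}$. Run $m$ hot blocks of length $K_2L$, followed by one cold phase of length $L$. Then
$$N^2\le2d\Big(\frac{m_*K_2L}{\Theta_{\rm hot}}+\frac L{\Theta_{\rm cold}}\Big),\qquad\Lambda\le2\Theta_{\rm hot}(m_*K_2+1)L,$$
which gives the stated bounds. For small $c_1$, we also have $\Theta_{\rm hot}L\le1/2$.

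Couple all choices of $m$ to a single run of $m_*$ hot blocks. Proposition A.1 holds for all these runs with probability at least $0.99$, with the block boundaries as required endpoints. We prove the estimates below, and regularity, together by induction on time.

**The norm stays bounded.** The quantity $Q_t=(\pi_tS_t)^2$ satisfies
$$Q_t=(1-\eta_t\lambda)^2Q_{t-1}+d\eta_t^2.$$
In the hot phase $d\eta_t^2=\eta_t\lambda$, so $Q_t\in[1/2,1]$. In the cold phase $d\eta_t^2\le\eta_t\lambda$ and the total decay is at most $1$, so $Q_t\in[e^{-4}/2,1]$. If instead $D=1$ and $\lambda=0$, then $Q_t\in[1,2]$ for small $c_1$.

In all cases $\|\theta_t\|\asymp1$ and $a_t\asymp\eta_t$. Choose the constant $C$ so that $C\|\theta_t\|\ge1$. Then all $\omega_i(\theta_t)$ equal $1/(C\|\theta_t\|)$, and $\theta_t$ is regular whenever $x_t\in\Omega$.

It follows that the $\tau_{l,i}$ share a value $\tau_l\asymp b\sum_{j\in W_l}\eta_j$. In a phase of level $\Theta$, inequality (6) gives $1-\rho_l\le K\Theta\tau_l+O(\iota^2)$.

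**The noise outside the feature subspace.** Let $Y_l=1-\|X_l\|^2$. While $X_l\in\Omega$, equation (7) and Assumption 3.2 give
$$Y_{l+1}\le(1-2\nu\tau_l)Y_l+K\Theta\tau_l+O(\iota^2).\tag{17}$$
The errors sum to $O^*(\iota)$, so $Y_l\le K\Theta_{\rm hot}$ throughout. At the end of the cold phase,
$$Y\le K\Theta_{\rm hot}e^{-cL}+K\Theta_{\rm cold}\le\alpha^2/16.\tag{18}$$

**The feature direction.** Let $w_l=X_l/\|X_l\|$ and $g(w)=(I-ww^\top)\nabla f(w)$. Normalizing (7) gives
$$w_{l+1}=w_l-\frac{\tau_l}{\|X_l\|}(I-w_lw_l^\top)\nabla f(X_l)+O(\iota^2).$$
We write this as
$$w_{l+1}=w_l-\tau_l'\big(g(w_l)+z_l\big)+O(\iota^2),\tag{19}$$
where $\tau_l'\asymp\tau_l$, $z_l\perp w_l$ and $\|z_l\|\le Y_l$.

Suppose $f$ is homogeneous of degree $\ell$. Then $\nabla f(X_l)=\|X_l\|^{\ell-1}\nabla f(w_l)$, and Euler's identity $\nabla^2f(x)x=(\ell-1)\nabla f(x)$ gives $|\ell-1|\le1/\nu$. In this case we may take $z_l=0$.

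By smoothness,
$$f(w_{l+1})\le f(w_l)-\tfrac12\tau_l'\|g(w_l)\|^2+\tfrac12\tau_l'\|z_l\|^2+O(\iota^2).\tag{20}$$
The total possible increase is $O^*(\iota)$ in the homogeneous case, and at most $K\alpha^2D^2L+O^*(\iota)$ otherwise. Both are below $\nu/4$ in the stated ranges of $D$.

Since $f(X_l)\le f(w_l)+Y_l$, both $w_l$ and $X_l$ have loss at most $f(x_0)+\nu/2$. Part 2 of Proposition A.1 then keeps the intermediate iterates in $\Omega$. This closes the induction.

**The final direction is nearly stationary.** Let $\Psi_s$ be the flow of $-g$ on the unit sphere. Since $g$ is Lipschitz, its norm changes by at most a constant factor over a unit of flow time. Hence, for every unit interval $[s',s'+1]$ containing $s$,
$$\|g(\Psi_sw)\|^2\le K\big(f(\Psi_{s'}w)-f(\Psi_{s'+1}w)\big).\tag{21}$$

Choose $s_*\asymp L$ so that the cold phase has $\sum\tau_l'\le s_*-1$. Choose $K_2$ so that each hot block has $\sum\tau_l'\ge s_*$.

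Apply Gronwall's inequality to (19). Each hot block, and the cold phase, ends within distance
$$E\le e^{KL}\big(\max_l\|z_l\|+O^*(\iota)\big)$$
of the flow from its starting point, run for time $\sum\tau_l'$. In the homogeneous case $E=O^*(\iota)$. Otherwise $E\le(2D)^K\alpha^2+O^*(\iota)$. Taking the exponent $c$ in the theorem small enough, we have $E\le\alpha^{3/2}$ in both cases.

Let $w^{(m)}$ be the direction after $m$ hot blocks, and put
$$\Delta_m=f(w^{(m)})-f(\Psi_{s_*}w^{(m)})\ge0.$$
Over the duration of the next block, the exact flow decreases $f$ by some $\Delta\ge\Delta_m$. By (21) and smoothness,
$$f(w^{(m+1)})\le f(w^{(m)})-\Delta+KE\sqrt\Delta+KE^2\le f(w^{(m)})-\Delta_m/2+K\alpha^3.$$
Since $f$ varies by at most $2$, the average of the $\Delta_m$ is at most $4/m_*+K\alpha^3$.

By (21) again, the cold phase started at $w^{(m)}$ ends at a direction $w$ with
$$\|g(w)\|\le K\sqrt{\Delta_m}+K\alpha^{3/2}.$$
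For large $K_3$, Markov's inequality makes this at most $\alpha/2$ for at least $95\%$ of the choices of $m$.

For the last iterate $\theta$, with features $x=\sqrt{1-Y}\,w$, we have
$$\|\theta\|^2\|\nabla F(\theta)\|^2=\|(I-ww^\top)\nabla f(x)\|^2+Y\langle\nabla f(x),w\rangle^2.$$
Together with (18), this gives $\|\theta\|\|\nabla F(\theta)\|\le\|g(w)\|+2\sqrt Y\le\alpha$. ∎

## C. Lower Bounds: Proofs

### C.1 Proof of Theorem 4.1

We construct a valley with length of order $1/\alpha$ and slope of order $\alpha$, and then apply (5).

**The curve.** Let $m=\lfloor c_2/\alpha\rfloor$, where $c_2$ is a small absolute constant. In $\mathbb C^m=\mathbb R^{2m}$, define
$$\Gamma(s)=m^{-1/2}\big(e^{2\pi\mathrm ijs/m}\big)_{j=1}^m,\qquad s\in\mathbb R/m\mathbb Z.$$
This curve lies on the unit sphere and has constant speed $\asymp1$. Its $k$th derivative has norm at most $(2\pi)^k$. Moreover,
$$\|\Gamma(s+u)-\Gamma(s)\|\ge c\min(1,|u|)\qquad\text{for }|u|\le m/2.\tag{22}$$
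For $|u|\le1$, this follows by keeping the terms $j\le m/2$ in the squared distance $\frac4m\sum_j\sin^2(\pi ju/m)$. For $|u|\ge1$, the geometric series bounds the inner product by $1/(2|u|)$.

Add one orthogonal unit vector $e$, so that $r=2m+1$. Let $U$ consist of $r$ orthonormal discrete cosine vectors. Its rows have norm at most $\sqrt{2r/d}$.

Define $H(x)=\max_s\langle x,\Gamma(s)\rangle$. This function is nonnegative, $1$-Lipschitz and homogeneous of degree one. Fix a small absolute constant $\kappa\le1/72$, and consider the tube
$$\{x:\ H(x)>1-4\kappa,\ \|x\|<1+\kappa\}.$$

In the tube, every maximizer $s$ satisfies $\|x-\Gamma(s)\|=O(\sqrt\kappa)$. By (22), all maximizers lie in an interval of length $O(\sqrt\kappa)$. On that interval,
$$\langle x,\Gamma''\rangle=-\|\Gamma'\|^2+O(\sqrt\kappa)\le-c.$$
The maximizer $s(x)$ is therefore unique. By the implicit function theorem it is smooth, and
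$$\nabla H=\Gamma(s(x)),\qquad\nabla s=-\frac{\Gamma'(s(x))}{\langle x,\Gamma''(s(x))\rangle}.$$
The first two derivatives of $H$ and $s$ are bounded independently of $m$. Also $\|\nabla s\|\asymp1$, and
$$\nabla s\perp x,\qquad\nabla s\perp\nabla H,\qquad\nabla s\perp e.\tag{23}$$

**The losses.** Let $\chi$ be smooth and nondecreasing, equal to $0$ below $1-2\kappa$ and to $1$ above $1-\kappa$. Put
$$f(x)=-c_3\,\chi(H(x))\,H(x)\Big(1+\frac\kappa4\sin\frac{2\pi s(x)}m\Big),$$
with $f=0$ where $H\le1-2\kappa$. Choose the absolute constant $c_3$ so that the gradient and Hessian have norm at most $1/4$.

Half of the examples have loss $f_+=f+\langle e,x\rangle/2$, and half have loss $f_-=f-\langle e,x\rangle/2$. The starting point is $x_0=\Gamma(0)$.

For $\nu\le c_3\kappa/4$, every point of $\Omega$ has $H\ge1-\kappa/2$. Near $\Omega$, therefore, $f$ is homogeneous of degree one, and on $\Omega$ we have $\langle\nabla f,x\rangle=f\le-\nu$. Thus Assumptions 3.1, 3.2 and 3.4 hold.

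If $x\in\Omega$ and $|s(x)|\le m/8$, the component of $\nabla f$ along $\nabla s$ has size at least $c/m$. This component is orthogonal to $x$. For small $c_2$, no such point is $\alpha$-stationary. On the other hand, (23) gives
$$|\langle\nabla s,\nabla f_\pm\rangle|\le K/m\quad\text{throughout the tube}.\tag{24}$$

**Regularity for every clipping norm.** Suppose $|\langle e,x\rangle|\le1/2$, and let $n_\pm=\|\Pi_\theta U\nabla f_\pm\|$. Then $n_\pm\ge\sqrt3/4-1/4>1/6$, so $\omega_\pm\le6$.

Everywhere, $\langle\nabla f,x\rangle\le0$ and $\nabla f\perp e$. Hence
$$n_+^2-n_-^2=-2\langle\nabla f,x\rangle\langle e,x\rangle,$$
which implies $(\omega_+-\omega_-)\langle e,x\rangle\le0$. It follows that $\sum_\pm\omega_\pm\langle\nabla f_\pm,x\rangle\le0$, so $\theta$ is regular.

**Progress inside the tube.** Work on the event of Proposition A.1. Let $l_*$ be the first index with $H(X_l)<1-3\kappa$, if there is one. For $l<l_*$, we have $|\langle e,X_l\rangle|\le1/3$. By Part 2, all gradients in those windows are evaluated at regular points.

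If $l+1<l_*$, then (7) implies $\rho_l\ge1/2$. Since $s$ is invariant under positive scaling, we may evaluate it at $X_{l+1}/\rho_l$. Taylor's theorem, (7), (23) and (24) give
$$|s(X_{l+1})-s(X_l)|\le\frac Km\sum_{j\in W_l}q_j+O(\iota^2).$$
Sum over windows and use (5) and (6). Every iterate before $t_{l_*}$ satisfies
$$|s(x_t)|\le\frac{KN}m\sqrt{\frac{\Lambda+\log d}d}+O^*(\iota)\le\frac m8,$$
where the last inequality is the hypothesis on $N$. None of these iterates is $\alpha$-stationary.

**A run that leaves does not return.** By (7), we have $|\langle e,X_{l_*}\rangle|\le1/3+O(\iota)$.

If $H(X_l)<1-2.5\kappa$, all gradients in the next window are evaluated where $\nabla f=0$. There $\omega_+=\omega_-$, so (7) becomes
$$X_{l+1}=\rho_lX_l+O(\iota^2).$$
By induction, all iterates from $t_{l_*}$ onward satisfy
$$H(x_t)\le1-3\kappa+O^*(\iota),\qquad|\langle e,x_t\rangle|\le1/3+O^*(\iota).$$
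They remain regular and lie outside $\Omega$. ∎

### C.2 Proof of Theorem 4.2

**The instances.** Let $m=\lceil\alpha^{-2}\rceil$. On the first $\lceil d/2\rceil$ coordinates, fix orthonormal discrete cosine vectors $e_0,\dots,e_m$. On the remaining $d'$ coordinates, the Gilbert–Varshamov bound gives a set $\mathcal Z\subset\{\pm1/\sqrt{d'}\}^{d'}$ of size at least $e^{cd}$, with pairwise distances at least $1$.

For $z\in\mathcal Z$, put $v_z=e_0+10\alpha z$. Use the $2m$ types of example
$$F_{j,\pm}(\theta)=-\tfrac12\langle v_z\pm e_j,\hat\theta\rangle,\qquad1\le j\le m.$$
Assign the examples in $\pm$ pairs, cycling through $j$, so that each type occurs at most $n/m$ times. Take $U=[e_0,\dots,e_m,z]$ and $\theta_0=e_0$.

The average loss is $-\langle v_z,\hat\theta\rangle/2$, and Assumptions 3.1, 3.2 and 3.4 hold for $\nu\le1/4$. An $\alpha$-stationary direction is within $3\alpha$ of $v_z/\|v_z\|$. These targets are at least $7\alpha$ apart, so a successful output identifies $z$.

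**The information in one step.** Compare the instance $z$ with the reference instance obtained by putting $z=0$. The lines through the vectors $e_0\pm e_j$ meet at angles of at least $60^\circ$. At any query $\theta$, all types but at most one therefore satisfy
$$\|\Pi_\theta(e_0\pm e_j)/2\|\ge1/3.$$

For any $A>0$, the triangle inequality gives
$$\left\|\frac v{\max(A,\|v\|)}-\frac{v'}{\max(A,\|v'\|)}\right\|\le\frac{2\|v-v'\|}{\|v\|}.$$
Take $A=C\|\theta\|$. A nonexceptional example then changes $h_t$ by at most $30\alpha/\sigma$. An exceptional example changes it by at most $2/\sigma$.

Couple the batches in the two instances. Since $B\ge1$ and $1/m\le\alpha^2$,
$$\mathbb E\|h_t^z-h_t^0\|^2\le\frac K{\sigma^2}\Big(\alpha^2(B^2+B)+\frac Bm+\frac{B^2}{m^2}\Big)\le K\alpha^2b^2.$$

**Conclusion.** By joint convexity and the Gaussian formula for relative entropy, each step contributes at most $K\alpha^2b^2$ to the divergence from the reference transcript. By the chain rule, the whole transcript has divergence at most $K\alpha^2N^2$.

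This also bounds the mutual information between the transcript and a uniform $z\in\mathcal Z$. Fano's inequality gives
$$K\alpha^2N^2\ge\tfrac12\log|\mathcal Z|-\log2\ge cd.\qquad∎$$

## D. Future Work

Three restrictions remain open. Theorem 4.1 does not cover batches so large that signal dominates individual coordinates, or momentum parameters that approach $1$ as $d$ grows. Without homogeneity, we have not determined the best exponent that weight decay can reach. Finally, our model has one normalized block with exactly low-dimensional features. Extending the result to many blocks and approximately low-dimensional features would bring it closer to private fine-tuning in practice.
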